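\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algcompatible}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf A Telescoping Proof of Linear Solvability\\
for Multi-Team Road Traffic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-team routing game of Pedram and Tanaka, whose log-population tax is weighted by an invertible matrix with positive diagonal. We show that their backward algorithm solves the auxiliary game among the teams and the limiting game among the drivers, using only a telescoping sum and the inequality $\log x\le x-1$. With empty counts read as one, the same inequality bounds the finite-population error. It follows that the algorithm gives an $O(1/N)$-Nash equilibrium for $N$ drivers in fixed team proportions whenever the initial distributions have a common support. For different supports the mean-field equilibrium claim can fail, and we determine exactly when it holds.
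\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Urban roads are shared by groups of drivers with different destinations and travel costs. An operator who prices congestion has to predict how all of these groups will respond. Tolls whose equilibria are easy to compute, and easy to certify, are therefore of particular interest.

In \cite{TNJ,TNPJ}, a toll that is logarithmic in the fraction of drivers choosing a link is studied for a single team. A mean-field equilibrium (MFE) is obtained there from a linearly solvable Markov decision process \cite{Tod}. In \cite{PT}, Pedram and Tanaka extend the toll to several teams. Their Theorem~1 states that a backward recursion solves an auxiliary game among the teams, and their Theorem~2 that its output is an MFE. A continuous-time version of the auxiliary game is solved in \cite{TT} by applying a multivariate Cole--Hopf transformation to coupled Hamilton--Jacobi--Bellman equations.

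The argument in \cite{PT} has three parts. The limit of the expected toll is found by truncation, the strong law of large numbers, the continuous mapping and bounded convergence theorems, and Chebyshev's inequality. (For one team, \cite{TNJ} uses truncation with Hoeffding's inequality, Slutsky's theorem and Fatou's lemma.) The auxiliary game is solved by Lagrange multipliers and backward induction. A second dynamic program then gives the best response of one driver.

The contribution of this paper is a proof that replaces these three parts by two short computations. Taking logarithms in one line of the algorithm shows that the limiting cost of a link is a difference of node potentials. Costs therefore telescope along every route, which disposes of both dynamic programs and the multipliers. The expected toll is then estimated by $\log x\le x-1$ and one binomial sum. This needs no limit theorem and gives an explicit error of order $1/N$.

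The ingredients are known. The potential identity appears in \cite[eq.~(14)]{PT} as a consequence of stationarity, and for one team it is the equalizer property of \cite{TNPJ}. Here it is the starting point of the proof. Telescoping of potentials is the idea behind reward shaping \cite{NHR}, and writing a control cost as a constant plus a relative entropy is standard \cite{Tod,KGO}. The binomial sum is classical \cite{CS} and is commonly used to analyze the add-one estimator (see, e.g., \cite{Lou}). The passage from an error bound to an approximate equilibrium follows \cite[Theorem~2]{TNJ}.

We prove \cite[Theorem~1]{PT} in full. The statement of \cite[Theorem~2]{PT} needs two qualifications. First, the printed toll can involve $\log 0$. We read an empty count as one, and Remark~\ref{rem:literal} treats the literal reading. Second, the theorem is printed without any condition on the initial distributions, and in that form it is false under either reading. We prove it in every case in which it is true. These include all cases in which the positivity hypothesis of \cite[Lemma~1]{PT} holds on every usable link.

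Section~\ref{sec:model} describes the game. Section~\ref{sec:main} treats in turn the expected toll, the auxiliary game, the limiting game and the finite game. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec:model}

Drivers move on a finite directed graph with node set $\mathcal V$ at times $t\in\mathcal T=\{0,\dots,T-1\}$. Each node $i$ has a nonempty set $\mathcal V(i)$ of successors, and sums over $j$ range over this set. There are $L$ teams, of sizes $N_1,\dots,N_L$. The total $N=\sum_lN_l$ tends to infinity with the ratios $N_l/N>0$ fixed.

\subsection{Routing policy}

A policy $Q$ specifies a distribution $Q^i_t=\{Q^{ij}_t\}_j$ on $\mathcal V(i)$ for each $i$ and $t$. Driver $(n,l)$, the $n$-th member of team $l$, chooses her policy in advance and starts from a node drawn from $P_{l,0}$. Different drivers move independently.

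A \emph{route} from time $t$ is a sequence $\omega=(i_t,\dots,i_T)$ with $i_{\tau+1}\in\mathcal V(i_\tau)$. For any array $f^{ij}_\tau$ we write $f_\tau(\omega)=f_\tau^{i_\tau i_{\tau+1}}$. Given the law $P_t$ of $i_t$, let $\E_Q$ denote expectation over the route generated by $Q$. Thus
\[
\E_Q\, f_\tau(\omega)=\sum_{i,j}P^i_\tau Q^{ij}_\tau f^{ij}_\tau,
\qquad P^j_{\tau+1}=\sum_iP^i_\tau Q^{ij}_\tau ,
\]
where terms of probability zero are omitted.

\subsection{Travel costs and congestion tolls}

A member of team $l$ who takes link $(i,j)$ at time $t$ pays a travel cost $C^{ij}_{l,t}\in\mathbb R$ and the toll
\begin{equation}
\label{eq:tax}
\pi^{ij}_{n,l,t}=\sum_{m=1}^La_{lm}
\Big(\log\frac{\hat K^{ij}_{m,t}}{\hat K^i_{m,t}}-\log R^{ij}_t\Big).
\end{equation}
Here $K^i_{m,t}$ and $K^{ij}_{m,t}$ count the members of team $m$ at node $i$ and on link $(i,j)$, including the driver herself if $m=l$, and $\hat K=\max\{K,1\}$. This agrees with the convention $\log\frac00=0$ of \cite{PT}, and with the bound $K\ge1$ used in its Appendix~A.

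The nominal policy $R$ is positive on every link. A link with $R^{ij}_t=0$ has no finite toll and is regarded as closed at time $t$; nothing below changes if $\mathcal V(i)$ depends on $t$. Throughout, $A=(a_{lm})$ is invertible and $a_{ll}>0$. The other entries may have any sign.

Let $\Pi^{ij}_{n,l,t}$ be the expectation of (\ref{eq:tax}) when driver $(n,l)$ is placed on $(i,j)$ at time $t$. By independence it depends only on the policies $Q_{-(n,l)}$ of the other drivers. Her cost under policy $Q$ is
\[
J_{(n,l)}(Q,Q_{-(n,l)})=\E_Q\sum_{t=0}^{T-1}
\big(C_{l,t}(\omega)+\Pi_{n,l,t}(\omega)\big).
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}
\label{sec:main}

The lemmas and theorems below are numbered like their counterparts in \cite{PT}.

\subsection{Large population limit}

Suppose that, apart from driver $(n,l)$, all members of each team $m$ use one policy $Q^*_m$. Let $P^*_{m,t}$ be the law of the location at time $t$ under this policy.

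\begin{lemma}
\label{lem:tax}
Place driver $(n,l)$ on $(i,j)$ at time $t$. For every team $m$ with $P^{i*}_{m,t}Q^{ij*}_{m,t}>0$,
\[
\Big|\E\log\frac{\hat K^{ij}_{m,t}}{\hat K^i_{m,t}}-\log Q^{ij*}_{m,t}\Big|
\le\frac{3}{N_mP^{i*}_{m,t}Q^{ij*}_{m,t}} .
\]
\end{lemma}
\begin{proof}
The computation is in Appendix~\ref{app:lem}.
\end{proof}

If the hypothesis holds for all $m$, her expected cost for this link therefore converges to
\begin{equation}
\label{eq:c}
c^{ij}_{l,t}=C^{ij}_{l,t}+\sum_{m=1}^La_{lm}\log\frac{Q^{ij*}_{m,t}}{R^{ij}_t}.
\end{equation}
In the \emph{limiting game} of \cite{PT}, each driver faces the costs (\ref{eq:c}) on all links.

\subsection{Auxiliary optimization problem}

In the auxiliary game each team is a single player. Starting at time $t$ from a distribution $P$, team $l$ chooses $Q_l$ to minimize
\begin{equation}
\label{eq:aux}
\E_{Q_l}\sum_{\tau=t}^{T-1}\Big(C_{l,\tau}(\omega)
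+\sum_{m=1}^La_{lm}\log\frac{Q_{m,\tau}(\omega)}{R_\tau(\omega)}\Big).
\end{equation}
Algorithm~\ref{alg} is the algorithm of \cite{PT} in vector notation. The quantities $C^{ij}_t$, $Q^{ij*}_t$, $\phi^{ij}_t$, $M^{ij}_t$ and $\Lambda^i_t=(\lambda^i_{l,t})_l$ are columns indexed by the teams, $d=(a_{ll})_l$, and $\exp$ and $\log$ act entrywise.

\begin{algorithm}
\caption{The backward recursion of \cite{PT}}
\label{alg}
\begin{algorithmic}[1]
\STATE $\phi^{ij}_{T-1}=C^{ij}_{T-1}$
\FOR{$t=T-1,\dots,0$ (each line for all $i,j$)}
\STATE $M^{ij}_t=-A^{-1}(d+\phi^{ij}_t)$
\STATE $\Lambda^i_t=A\log\sum_jR^{ij}_t\exp M^{ij}_t$
\STATE $Q^{ij*}_t=R^{ij}_t\exp(M^{ij}_t-A^{-1}\Lambda^i_t)$
\STATE $\phi^{ij}_{t-1}=C^{ij}_{t-1}-d-\Lambda^j_t$ \ (if $t\ge1$)
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on $Q^*$ is the output of this algorithm. By lines 4 and 5, each $Q^*_l$ is a policy and is positive on every link.

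\begin{theorem}
\label{thm:aux}
Let $A$ be invertible with positive diagonal. Fix $l$, and let $Q_m=Q^*_m$ for $m\ne l$. For every $t\in\mathcal T$ and every starting distribution $P$, the policy $Q^*_l$ minimizes (\ref{eq:aux}), and the minimum is
\[
V_{l,t}(P)=\sum_iP^i(-a_{ll}-\lambda^i_{l,t}).
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:thm} deduces this from identity (\ref{eq:tele}) below.
\end{proof}

Put $v^i_t=-d-\Lambda^i_t$ for $t<T$ and $v^i_T=0$. Lines 1 and 6 say that $\phi^{ij}_t=C^{ij}_t+v^j_{t+1}$. Take logarithms in line 5, multiply by $A$, and use line 3:
\[
A\log\frac{Q^{ij*}_t}{R^{ij}_t}=-d-\phi^{ij}_t-\Lambda^i_t
=v^i_t-C^{ij}_t-v^j_{t+1}.
\]
In terms of (\ref{eq:c}), this is
\begin{equation}
\label{eq:pot}
c^{ij}_{l,t}=v^i_{l,t}-v^j_{l,t+1}.
\end{equation}
Hence every route $\omega=(i_t,\dots,i_T)$ satisfies
\begin{equation}
\label{eq:tele}
\sum_{\tau=t}^{T-1}c_{l,\tau}(\omega)=v^{i_t}_{l,t}.
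\end{equation}

Linear solvability can also be read from (\ref{eq:pot}). With $z^i_t=\exp(-A^{-1}v^i_t)$, which is the transformation of \cite{TT}, it becomes
\[
z^i_{l,t}\,Q^{ij*}_{l,t}=R^{ij}_te^{-[A^{-1}C^{ij}_t]_l}\,z^j_{l,t+1},
\qquad z^i_{l,T}=1 .
\]
Summing over $j$ removes $Q^*$ and leaves one linear recursion for each team.

\subsection{Equilibrium in the large population limit}

\begin{lemma}
\label{lem:eq}
Under the costs (\ref{eq:c}), a member of team $l$ who starts at time $t$ from any distribution $P$ has expected cost $V_{l,t}(P)$, whatever her policy. In particular, $Q^*$ is a Nash equilibrium of the limiting game.
\end{lemma}
\begin{proof}
Take expectations in (\ref{eq:tele}).
\end{proof}

\subsection{Finite number of drivers}

Write $J_l(Q)$ for the cost of a member of team $l$ who uses $Q$ while every other driver follows her own team's policy in $Q^*$.

\begin{definition}
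The symmetric profile $Q^*$ is an MFE if there are $\epsilon_N\searrow0$ such that $J_l(Q)+\epsilon_N\ge J_l(Q^*_l)$ for every team $l$ and every policy $Q$.
\end{definition}

A team that cannot be at node $i$ at time $t$ contributes $\log1=0$ to (\ref{eq:tax}) where (\ref{eq:c}) has $\log Q^{ij*}_{m,t}$. Along a route $\omega=(i_0,\dots,i_T)$, the missing terms add up to
\[
g_l(\omega)=\sum_{t=0}^{T-1}\ \sum_{m:\,P^{i_t*}_{m,t}=0}
a_{lm}\log Q^*_{m,t}(\omega).
\]
Let $p_*$ be the least positive value of $P^{i*}_{m,t}Q^{ij*}_{m,t}$. Neither $g_l$ nor $p_*$ depends on $N$.

\begin{theorem}
\label{thm:mfe}
Let $A$ be invertible with positive diagonal, and let the toll be (\ref{eq:tax}). If $P_{1,0},\dots,P_{L,0}$ have the same support, then $Q^*$ is an MFE with
\begin{equation}
\label{eq:eps}
\epsilon_N=\frac{6T}{p_*}\max_l\sum_{m=1}^L\frac{|a_{lm}|}{N_m}=O(1/N).
\end{equation}
For arbitrary initial distributions, $Q^*$ is an MFE if and only if, for all $l$ and $i$ with $P^i_{l,0}>0$, the function $g_l$ is constant on the routes with $i_0=i$. In that case (\ref{eq:eps}) is again valid.
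\end{theorem}
\begin{proof}
Define $\epsilon_N$ by (\ref{eq:eps}). On each link, apply Lemma~\ref{lem:tax} to the teams with $P^{i*}_{m,t}>0$. Their total error in the toll is at most $\epsilon_N/(2T)$. Summing along the route and using (\ref{eq:tele}), we obtain for every $Q$
\begin{equation}
\label{eq:J}
\big|J_l(Q)-V_{l,0}(P_{l,0})+\E_Q\,g_l\big|\le\epsilon_N/2 .
\end{equation}
If the supports coincide, positivity of $Q^*$ gives $P^{i_t*}_{m,t}>0$ for all $m$ along every route from that support. Then $\E_Q\,g_l=0$. More generally, the stated condition makes $\E_Q\,g_l$ independent of $Q$. In both cases (\ref{eq:J}) shows that the costs of any two policies differ by at most $\epsilon_N$.

Conversely, suppose the condition fails for team $l$. Let $Q$ take, at each node and time, the first link of a continuation that maximizes the remaining terms of $g_l$. This policy maximizes $g_l$ from every starting node, whereas $Q^*_l$ gives positive probability to every route from the support of $P_{l,0}$. So $\gamma=\E_Q\,g_l-\E_{Q^*_l}\,g_l$ is positive and independent of $N$. By (\ref{eq:J}), deviating to $Q$ saves at least $\gamma-\epsilon_N$, which tends to $\gamma$.
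\end{proof}

\begin{remark}
\label{rem:repair}
A small change of toll removes the condition on the initial distributions. Wherever $P^{i*}_{m,t}=0$, let the operator use $Q^{ij*}_{m,t}$ in place of the ratio of counts in (\ref{eq:tax}). Then (\ref{eq:J}) holds without $g_l$, so $Q^*$ is always an MFE with the bound (\ref{eq:eps}).
\end{remark}

\begin{remark}
\label{rem:literal}
Suppose that all $a_{lm}>0$ and that the toll of \cite{PT} is read literally, with $\log\frac00=0$ and $\log\frac0k=-\infty$ for $k\ge1$. Fix $l$. If team $l$ and some team $m\ne l$ can be at a node with two or more successors at the same time, then $K^{ij}_{m,t}=0<K^i_{m,t}$ has positive probability there. The toll is bounded above, so $J_l(Q^*_l)=-\infty$ and the MFE inequality for team $l$ is trivial. Otherwise the literal toll of team $l$ equals (\ref{eq:tax}) almost surely, and the proof above, which treats each team separately, applies unchanged.
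\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical Illustration}
\label{sec:example}

The following example shows that the condition in Theorem~\ref{thm:mfe} can fail. Let $T=1$ and $L=2$. Team 1 starts at node 1 and team 2 at node 2. Each of the nodes $1,\dots,4$ has successors 3 and 4, and $R$ is uniform. Take
\[
A=\begin{bmatrix}3&2\\2&3\end{bmatrix},\qquad
C^{14}_0=\begin{bmatrix}2\\3\end{bmatrix},
\]
and let all other travel costs be zero. Since $A^{-1}C^{14}_0=(0,1)^\top$, Algorithm~\ref{alg} gives $Q^{13*}_{1,0}=Q^{14*}_{1,0}=\frac12$.

Team 2 is never at node 1, so by symmetry a member of team 1 expects the same toll on both links. Her travel costs on them are 0 and 2. By always choosing node 3 she saves exactly 1, for every $N$, so $Q^*$ is not an MFE. The only empty counts she meets have the form $\frac00$, so the example also applies to the toll as printed in \cite{PT}.

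%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}
\label{sec:conc}

Algorithm~\ref{alg} makes the limiting cost of a route depend only on its starting node. Together with $\log x\le x-1$, this fact solves the auxiliary game and decides when the output is an MFE, with an error of order $1/N$ when it is.

The constant in (\ref{eq:eps}) is large if some link is rarely used. It would be useful to know which modifications of the toll admit a bound that does not involve $p_*$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Proof of Lemma \ref{lem:tax}}
\label{app:lem}

Let $(K,p)$ be either $(K^{ij}_{m,t},\,P^{i*}_{m,t}Q^{ij*}_{m,t})$ or $(K^i_{m,t},\,P^{i*}_{m,t})$, and put $\mu=N_mp$. Set aside one member of team $m$, namely driver $(n,l)$ if $m=l$. Let $X-1$ be the contribution of the other members to $K$. It is binomial with parameters $N_m-1$ and $p$, so $\E X\le\mu+1$. Since $\frac{N_m}{k}\binom{N_m-1}{k-1}=\binom{N_m}{k}$, also
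\[
\E\frac\mu X=\sum_{k=1}^{N_m}\binom{N_m}{k}p^k(1-p)^{N_m-k}\le1 .
\]
We have $X\ge\hat K\ge\max\{X-1,1\}\ge X/2$, and hence $X/\hat K-1\le2/X$. Now $\log x\le x-1$ gives
\begin{align*}
\log\frac{\hat K}{\mu}&\le\frac X\mu-1,\\
\log\frac{\mu}{\hat K}&=\log\frac\mu X+\log\frac X{\hat K}
\le\frac\mu X-1+\frac2X .
\end{align*}
Taking expectations, $-2/\mu\le\E\log\hat K-\log\mu\le1/\mu$. Subtract the estimate for the node from the estimate for the link. The two values of $\mu$ have ratio $Q^{ij*}_{m,t}\le1$, and the lemma follows.

\subsection{Proof of Theorem \ref{thm:aux}}
\label{app:thm}

Since $Q_m=Q^*_m$ for $m\ne l$, the summand in (\ref{eq:aux}) is
\[
c_{l,\tau}(\omega)+a_{ll}\log\frac{Q_{l,\tau}(\omega)}{Q^*_{l,\tau}(\omega)} .
\]
By (\ref{eq:tele}), the cost (\ref{eq:aux}) therefore equals
\[
\sum_iP^iv^i_{l,t}+a_{ll}\,\E_{Q_l}\sum_{\tau=t}^{T-1}
D\big(Q^{i_\tau}_{l,\tau}\,\big\|\,Q^{i_\tau*}_{l,\tau}\big),
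\]
where $D(q\|r)=\sum_{j:\,q^j>0}q^j\log(q^j/r^j)$. The inequality $\log x\le x-1$ gives $D(q\|r)\ge\sum_{j:\,q^j>0}(q^j-r^j)\ge0$. So the second term is nonnegative, and it vanishes at $Q_l=Q^*_l$. As $v^i_{l,t}=-a_{ll}-\lambda^i_{l,t}$, the theorem is proved.

\begin{remark}
Uniqueness is not part of the theorem, but it can be recovered from (\ref{eq:tele}) as well. Let $\bar Q\ne Q^*$ be a positive profile that is a Nash equilibrium of (\ref{eq:aux}) from every node and time. Let $t$ be the last time at which the two differ, say at node $i$, and put $x^j=\log\bar Q^{ij}_t-\log Q^{ij*}_t\in\mathbb R^L$. Against $\bar Q$, playing $q$ at $(t,i)$ and $Q^*_l$ afterwards costs team $l$
\[
v^i_{l,t}+\sum_jq^j[Ax^j]_l+a_{ll}D(q\|\bar Q^i_{l,t}).
\]
Both this function and its last term are minimized at the interior point $q=\bar Q^i_{l,t}$, so the linear term is constant on the simplex. Thus $Ax^j$, and with it $x^j$, does not depend on $j$. Normalization forces $x^j=0$, a contradiction.
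\end{remark}

\end{document}
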